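# One Device, One Reward: Defeating Self-Dealing in Location Signal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a decentralized physical infrastructure network, participants are paid on the word of other participants, so an operator with many identities can vouch for itself. We show that in location networks this *self-dealing* can be defeated with unrestricted entry and almost no trust, and we determine where.

We consider $n$ randomly placed nodes in the plane that time messages relayed through one another. An operator controls a small constant fraction of the hardware, places it adversarially, and registers any number of identities. The designer knows only $k\ge4$ random honest nodes. We give a polynomial-time mechanism that, with probability close to one, certifies every honest location inside the convex hull of these $k$ nodes, apart from a thin margin, and pays the operator at most one reward per physical device. Honest deployment earns exactly that much.

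The convex hull is the true boundary. Outside it, under every classical protocol, $O(\sqrt n)$ devices can earn as much as $\Omega(n)$ honest nodes. The same attack works inside the hull if nodes measure only distances. Finally, with a sample of $O(\log n)$ nodes, none of which need be trusted, self-dealing gains only $O(1/n)$ in expectation.

## 1 Introduction

### 1.1 Sources, Observers, and Self-Dealing

Milionis, Ernstberger, Bonneau, Kominers and Roughgarden [1] study a *source* whose distances to several *observers* are measured, and which can enlarge those distances but not shrink them. They show that its location is identifiable inside the convex hull of the observers. This presumes that the designer knows the observers and that the source is a single device.

Neither presumption holds in the decentralized physical infrastructure networks (DePIN) that motivate their work. There every participant is both source and observer, and identities are free. One operator can run a fleet of real devices together with a much larger population of fictitious ones that confirm each other's positions. Milionis et al. call this *self-dealing*. They conclude from their impossibility result for collusion that a designer must restrict entry or add trust assumptions. We ask how much has to be added.

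1. If entry is unrestricted, how few trusted participants suffice to make self-dealing unprofitable?
2. How much hardware may the self-dealer own?
3. On which part of the map can the guarantee hold?

### 1.2 Our Contributions

- **Four trusted nodes withstand linearly many devices.** Inside the convex hull of $k\ge4$ random honest nodes, an operator with $m\le\alpha n$ devices collects at most $m$ rewards, however many identities it creates. Each of its certified locations is within $O(m/n)$ of a real device (Theorem 3.2).
- **The hull cannot be enlarged.** In any half-plane that misses the trusted nodes, $O(\sqrt n)$ devices can duplicate the whole honest population, under any classical interactive protocol (Theorem 3.1).
- **Distances are not enough.** With the distance signals of [1], the same attack succeeds inside the hull. Our mechanism times messages that travel from one observer, through the source, to a *different* observer.
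- **Unconditional honesty is unnecessary.** With $O(\log n)$ sampled nodes, following the protocol is an approximate equilibrium against coalitions of linear size (Corollary 4.1).

The main idea is to obtain an expander from geometry. Two honest nodes can list the nodes lying almost on the segment between them, and a fictitious identity can join that list only if a real device is near the segment. We arrange three pencils of such segments so that trust circulates among them. The resulting graph is an expander, and each device damages only $O(1)$ of its vertices on average.

### 1.3 Related work

Douceur [2] showed that multiple identities generally cannot be prevented without a central authority. Verifying a single device inside a triangle of verifiers goes back to Čapkun and Hubaux [3]. Chandran, Goyal, Moriarty and Ostrovsky [4] proved that classical position verification fails against as many devices as there are verifiers. Our impossibility proof adapts their simulation argument, using only about the square root of that number. One way around their result is to keep verifiers' positions secret [5]. In our model the operator knows all positions.

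The closest precursor is the work of Bazzi and Konjevod [6], who use delays to certify that identities are distinct. They start from a given set of certifiers, a bounded number of which are corrupt. VerLoc [7] and BFT-PoLoc [8] likewise limit the corrupt share of the measuring identities. Self-dealing violates exactly this assumption. Recent work obtains Sybil resistance from quantum position verification [9] and studies deterrence by stake and reputation [10]. We use neither. Timing messages relayed between verifiers appears in [11].

Social-network defenses [12, 13] spread trust from a seed through an expander, which they assume is given. Here no trust graph is given. Once we have built one, we prune it in the manner of Upfal [14] and decode it by adapting the semidefinite program of Arora et al. [15] for unique games on expanders.

## 2 Setting

### 2.1 The basic model

1. Nature places $n$ *nodes* independently in $\Omega=[0,1]^2$, from a density with values in $[1/\kappa,\kappa]$. The designer knows $n$ and $\kappa$, but neither the density nor the positions.
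2. The *operator*, who knows both, takes over some nodes and installs further devices anywhere in the plane. Let $A$ be the multiset of positions of all its devices, including the nodes it took over, and let $m=|A|$. The remaining nodes form the set $H$ of *honest* nodes.
3. Nature draws $k$ *anchors* independently and uniformly from $H$. Their identities are announced.
4. Identities are registered under random names, each with a claimed position. An honest node registers once, at its true position. The operator registers any finite number of identities with any claims. We use one letter for an identity and its claimed position.
5. For all identities $u,z,v$, the designer receives a *relay time* $y(u,z,v)$. If all three are honest, it equals $|u-z|+|z-v|$. If $u,v$ are honest and $z$ is not, the operator chooses it in $[0,\infty]$ subject to
$$y(u,z,v)\ \ge\ \min_{a\in A}\big(|u-a|+|a-v|\big).\tag{1}$$
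If $u$ or $v$ belongs to the operator, it chooses the value freely.
6. The mechanism pays each identity an amount in $[0,1]$.

In step 5, $u$ sends a fresh random string to $z$, which forwards it to $v$, over authenticated channels at unit speed. Inequality (1) says that the string must visit a real device. The case $u=v$ is the enlarged distance of [1].

We write $Q$ for the convex hull of the anchors. For a set $X$, let $X^\gamma$ be the set of points whose closed $\gamma$-disc lies in $X$.

### 2.2 Example: observers that are few, or fictitious

Suppose that the designer uses only the distances measured by the anchors. An operator with a $J\times J$ grid of devices has one within $1/J$ of every anchor. It can then imitate every position farther than $1/J$ from the anchors, so a constant number of devices fakes almost the whole map.

The designer must therefore recruit other observers. But almost all registered identities may be fictitious, and their reports about one another may be perfectly consistent.

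## 3 Main results

### 3.1 Impossibility outside the hull

For the negative result we allow more than relay times. In a *protocol*, honest nodes run arbitrary classical randomized programs with synchronized clocks, exchange finitely many messages at unit speed, and then submit reports. The designer acts through the anchors and reads all reports. Every device of the operator hears, after the travel time, the messages addressed to its identities, and can send under any of those identities.

**Theorem 3.1 (Duplication).** *Fix a protocol and an open half-plane $\Gamma$ whose boundary crosses the interior of $\Omega$. There is an operator that takes over no node and uses $O(\sqrt n)$ devices, except with probability $e^{-\Omega(\sqrt n)}$, with the following property. Conditional on no anchor lying in $\Gamma$, its expected payment equals the expected total payment of the honest nodes in $\Gamma$.*

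*If the mechanism uses only the signals $y(u,z,u)$, the same holds for every open disc $\Gamma\subset\Omega$.*

*Proof.* Let $H_1=H\cap\Gamma$ and $H_0=H\setminus\Gamma$. The operator draws a set $H_1'$ of $|H_1|$ independent points from the density conditioned on $\Gamma$, and registers an identity at each.

Consider the ideal experiment in which $H_1'$ consists of honest nodes, but all messages between $H_1$ and $H_1'$ are lost. Given that the anchors lie in $H_0$, it is symmetric in $H_1$ and $H_1'$. So it suffices to simulate this experiment.

Put $s=n^{-1/2}$. The operator builds a wall of devices along $\partial\Gamma$ at spacing $s$, extending past the projection of $\Omega$ onto that line. It also places a device at each point of $H_1'$ within $2s$ of $\partial\Gamma$. The device count follows from a Chernoff bound.

We claim that for all $z\in H_1'$ and $v\in H_0$ there is a device $a$ such that
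$$|u-a|+|a-v|\le|u-z|+|z-v|\qquad\text{for every }u\in H_0.\tag{2}$$
If $z$ has its own device, take that one. Otherwise choose coordinates in which $\Gamma$ is the right half-plane, $z=(g,0)$ with $g\ge2s$, and $v=(-v_1,v_2)$ with $v_1,v_2\ge0$. Take a wall device $a=(0,h)$ with $0\le h\le s$. Then $|u-a|\le|u|+h\le|u-z|+h$. Since $|a-v|\le v_1+v_2+h$,
$$(|a-v|+h)^2\le v_1^2+v_2^2+2hv_1+4h^2\le(v_1+2h)^2+v_2^2\le|z-v|^2 .$$
Together these give (2).

Give every device the random tapes of all of $H_1'$. By the triangle inequality, the state of $z$ at time $t$ is determined by these tapes and by the messages that each $u\in H_0$ sent to $H_1'$ up to time $t-|u-z|$. By (2), all those messages reach $a$ by time $t+|z-v|-|a-v|$. At that moment $a$ sends whatever $z$ would have sent to $v$ at time $t$, and the message arrives on schedule. The operator ignores $H_1$. This reproduces the ideal experiment.

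For a disc, build the wall along its boundary circle. Only (2) with $u=v$ is needed. If $z$ has no device of its own, take a wall device within $s$ of the point where $[u,z]$ crosses the circle. ∎

Every point outside $Q$ lies in a half-plane that misses the anchors, so $Q$ is the most one can hope to protect.

Note also that $a=v$ always satisfies (2), which is the attack of [4]. Thus $n$ devices can simulate any number of additional nodes, and a linear tolerance is the best possible order. Taking $H_0$ to be the set of anchors shows that $k$ devices suffice if the anchors are known *before* the hardware is placed. Some assumption like the order of steps 2 and 3 is therefore necessary.

### 3.2 The mechanism

Fix $\kappa$, $k\ge4$, and $\gamma,\epsilon\in(0,1/2)$. We choose parameters
$$\sigma,\quad 1/L,\quad \tau,\quad \theta,\quad \eta,\quad 1/K,\quad \alpha$$
in this order, each sufficiently small in terms of everything before it. Then we take $n$ large.

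The positive constants $c,C,c_1,C_1,c_2,\Lambda$ depend only on $\kappa,\sigma,L$, and $c,C$ may change from line to line. The constant $\beta>0$, supplied by Lemma 3.4, depends only on $\kappa$ and $\gamma$. We may assume $\epsilon\le\beta/4$. Put
$$N=\lceil n/K\rceil,\qquad c_*=\beta/20,\qquad \delta=\frac{72}{c_*}\sqrt{\frac{\alpha}{n}} .$$

**Beams and zones.** Let $p_1p_2p_3$ be a triangle in $\Omega$ of area at least $\sigma$, with barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$. Indices are taken modulo 3. The ratio $t_i=\lambda_{i+1}/\lambda_{i+2}$ is constant on rays from $p_i$, and $t_1t_2t_3=1$. Set
$$I_1=I_2=[L^{-1},L),\qquad I_3=[L^{-4},L^{-3}).$$
The *beam* $B_i$ is the cone $\{\lambda_{i+1},\lambda_{i+2}>0,\ t_i\in I_i\}$. The *zone* $Z_i$ is $B_i\cap B_{i+1}$.

The zones are disjoint subsets of the triangle, and $Z_1$ fills almost all of it. Moving along $B_i$ toward $p_i$, one meets first $Z_{i-1}$ and then $Z_i$. So the inner zone of each beam is the outer zone of the next, which is what lets trust circulate.

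Cutting $I_i$ into $N$ equal intervals cuts $B_i$ into a set $V_i$ of $N$ *wedges*, each of angle between $c/N$ and $C/N$. Let $V=V_1\cup V_2\cup V_3$. All barycentric coordinates are at least $L^{-5}/3$ on the zones. Hence $(t_i,t_{i+1})$ is bi-Lipschitz there with constant $C$, and it maps $Z_i$ onto $I_i\times I_{i+1}$.

**The root.** Suppose that every three anchors span area at least $\sigma$. Let $p_1,p_2,p_3$ be vertices of $Q$, and let $p_0$ be any other anchor, called the *root*. At most one coordinate of $p_0$ is negative, since otherwise some $p_i$ would not be a vertex of $Q$. Label the corners so that $\lambda_1(p_0),\lambda_3(p_0)>0$. These two numbers are ratios of areas and lie in $[2\sigma,1/(2\sigma)]$, so $p_0\in B_2$.

**Rosters.** The *witnesses* for beam $i$ are the identities claiming a position in $Z_{i-1}$, together with $p_0$ when $i=2$. The *roster* of a witness $u$ in wedge $w\in V_i$ is $r(u)=(w,R)$, where
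$$R=\{\text{identities }z\in w\cap Z_i:\ y(p_i,z,u)\le|p_i-u|+(\Lambda/N)^2\}.$$
Each $z\in R$ is a witness for the next beam, so it has a roster of its own.

**Candidates.** Consider the semidefinite program with a vector $\xi_r$ of norm at most 1 for each distinct roster $r$, subject to:

- (S1) $\|\xi_{r(p_0)}\|=1$;
- (S2) $\langle\xi_r,\xi_{r'}\rangle=0$ for distinct rosters of the same wedge;
- (S3) $\langle\xi_r,\xi_{r'}\rangle\le\|\xi_r\|^2$ for all $r,r'$;
- (S4) $\sum_{z\in R}\big(\|\xi_r\|^2-\langle\xi_r,\xi_{r(z)}\rangle\big)\le\theta K\|\xi_r\|^2$ for all $r=(w,R)$.

Given a solution, each $\xi_r\ne0$ defines a *candidate* $\{r':\|\xi_{r'}-\xi_r\|\le\|\xi_r\|/2\}$. The vectors of a candidate are within $30^\circ$ of $\xi_r$, so by (S2) it has at most one roster per wedge.

**The poll.** Given a candidate $\mathcal R_0$, let $\mathcal R_{t+1}$ consist of the rosters $(w,R)$ for which at most $2\tau K$ members $z\in R$ have $r(z)\notin\mathcal R_t$. The candidate *passes* if $r(p_0)\in\mathcal R_{3N+2}$.

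**Sector pairs.** For a point $z$, the lines through $z$ at angles $j\pi/n$ cut the annulus $\gamma/2\le|x-z|\le\gamma$ into $n$ pairs of opposite half-open sectors.

> **Algorithm 1: Mechanism $M$**
>
> 1. Triangulate $Q$ using its vertices. For each triangle choose a root, solve (S1)–(S4), and select any passing candidate. If three anchors span area less than $\sigma$, or any of this fails, pay nobody.
> 2. Let the *committee* $S$ be the union of the lists $R$ over all selected rosters $(w,R)$ with $w\in V_1$ and $|R|\le C_1K$.
> 3. *Certify* an identity $z\in Q^\gamma$ if at least $\beta n/2$ of its sector pairs contain $u,v\in S$, one in each sector, with $y(u,z,v)\le|u-z|+|z-v|$.
> 4. Pay 1 to each certified identity that has no other certified identity within distance $\delta$.

**Theorem 3.2 (One device, one reward).** *Fix $\kappa\ge1$, $k\ge4$ and $\gamma,\epsilon\in(0,1/2)$. There is $\alpha>0$ such that, for all large $n$ and every operator with $m\le\alpha n$ devices, mechanism $M$ has the following properties with probability at least $1-\epsilon$.*

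*(a) Every identity that claims a point of $Q^\gamma$ and relays promptly from a device there is certified. All but $\epsilon n$ of the honest nodes in $Q^\gamma$ are paid.*

*(b) Every certified identity of the operator is within $m/(c_*n)$ of one of its devices.*

*(c) The operator is paid at most $m$. More precisely, it is paid at most $b+(m-b)/9$, where $b\le m$ counts its paid identities that are within $\delta/3$ of one of its devices.*

*The mechanism runs in time polynomial in the number of identities.*

An operator who runs $m$ devices honestly in $Q^\gamma$, each more than $\delta$ from every other device or node, earns exactly $m$. This spacing requirement is mild, since $\delta$ is a small fraction of the typical spacing $n^{-1/2}$.

The rest of this section proves the theorem.

### 3.3 Two preliminary lemmas

Both are proved in Appendix A. Write $\Delta(u,z,v)=|u-z|+|z-v|-|u-v|$.

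**Lemma 3.3 (Detours).** *Let $0<|u-v|\le2$.*

*(a) If $z$ is within $h$ of a point of $[u,v]$ that is at distance at least $\ell\ge2h$ from both ends, then $\Delta(u,z,v)\le2h^2/\ell$.*

*(b) If $\Delta(u,a,v)\le h^2\le1$, then $a$ is within $2h$ of $[u,v]$.*

For a triangle as above, define a directed multigraph on $V$. Each node whose true position is in $Z_i$ gives an edge from its wedge in $V_i$ to its wedge in $V_{i+1}$. Let $e(U,U')$ count the edges from $U$ to $U'$. The designer does not know this graph.

**Lemma 3.4 (Typical placements).** *There are $\beta=\beta(\kappa,\gamma)>0$ and a positive function $\rho$, independent of $K$, such that the following hold with probability $1-O(n^{-2})$.*

*(T1) Each cell of the $\lceil n^{1/3}\rceil\times\lceil n^{1/3}\rceil$ grid on $\Omega$ holds between $n^{1/3}/(2\kappa)$ and $2\kappa n^{1/3}$ nodes. Each strip of width $h$ holds $O_\kappa((h+n^{-1/3})n)$ nodes. For every point $a$, $\sum_{\text{nodes }x}\min(n,1/|a-x|)\le Cn$.*

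*(T2) For every $z\in\Omega^\gamma$, at least $\beta n$ sector pairs have a node in both sectors.*

*Moreover, for every ordered triple of nodes spanning area at least $\sigma$:*

*(T3) There is a measure $\mu$ on $\bigcup_i V_i\times V_{i+1}$, giving each pair mass between $cK/N$ and $CK/N$, such that $|e(U,U')-\mu(U\times U')|\le3\sqrt K N$ for all $U,U'\subseteq V$. Any $s$ wedges together hold at most $CKs+3\sqrt KN$ nodes.*

*(T4) For $\vartheta\in\{\tau,\theta\}$ and every $D\subseteq V$ with $|D|\le\rho(\vartheta)N$, at most $|D|/2$ vertices send more than $\vartheta K$ edges into $D$.*

Call such a placement of the nodes *typical*.

### 3.4 The committee

**Proposition 3.5.** *Fix a typical placement and any choice of the operator in step 2 of the model with $m\le\alpha n$. With probability at least $1-\epsilon/2$ over the anchors, whatever the operator does afterwards, step 1 of $M$ succeeds and $|S\,\triangle\,(H\cap Q)|\le\epsilon n$.*

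*Proof.* Steps 1–5 treat one triangle and its root. Call a wedge *spoiled* if a device of the operator is within $2\Lambda/N$ of it. For $w\in V_i$, let $r^*(w)$ be the roster that lists exactly the nodes in $w\cap Z_i$.

**Step 1: an honest witness $u$ in an unspoiled wedge $w\in V_i$ has $r(u)=r^*(w)$.**

Let $z\in w\cap Z_i$. Let $z'\in Z_i$ be the point with $t_i(z')=t_i(u)$ and $t_{i+1}(z')=t_{i+1}(z)$. Then $|z-z'|\le C/N$, and $z'$ lies on the ray from $p_i$ through $u$, at distance at least $c$ from $p_i$. We check that it comes before $u$, by a distance of at least $c$.

- Suppose $u\in Z_{i-1}$. The right endpoints of $I_1,I_2,I_3$ have product $1/L$, so $t_{i+1}(u)=1/(t_{i-1}(u)t_i(u))>L\,t_{i+1}(z')$. Within the triangle, $t_{i+1}=\lambda_{i+2}/\lambda_i$ increases along the ray, and it is Lipschitz on the zones.
- Suppose $u=p_0$. Then $\lambda_1(z')<L^{-3}\le\lambda_1(p_0)/2$, and along the ray $\lambda_1$ is proportional to the distance from $p_2$.

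Lemma 3.3(a) gives $\Delta(p_i,z,u)\le(\Lambda/N)^2$ for a suitable constant $\Lambda$, which we now fix. All nodes in $w$ are honest because $w$ is unspoiled, so all nodes in $w\cap Z_i$ are listed.

If an identity of the operator were listed, (1) and Lemma 3.3(b) would put a device within $2\Lambda/N$ of $[p_i,u]$. That would spoil $w$.

**Step 2: an expanding core.**

Choose $c_1,C_1$ so that all in-degrees and out-degrees under $\mu$ lie in $[2c_1K,C_1K/2]$. Call a wedge *irregular* if its actual in-degree or out-degree is outside $[c_1K,C_1K]$. Applying (T3) to the wedges with each kind of violation shows that at most $CN/\sqrt K\le\eta N/2$ are irregular. Assume for now that

> (E1) at most $\eta N/2$ wedges are spoiled.

Let $F_0$ be the set of spoiled or irregular wedges, and let $F_{t+1}=F_0\cup\{w:e(w,F_t)>\theta K\}$. These sets increase, and (T4) gives $|F_t|\le2\eta N$ by induction. Define the *core* $W=V\setminus\bigcup_tF_t$. Each core wedge is unspoiled and regular, and sends at most $\theta K$ edges out of $W$.

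We claim that
$$e(U,W\setminus U)\ \ge\ K|U|\Big(c_2\big(1-\tfrac{|U|}{3N}\big)-2\theta\Big)\qquad\text{for all }U\subseteq W.\tag{3}$$
If $|U|\le\rho(\theta)N$, then by (T4) at least half the vertices of $U$ each send at least $(c_1-\theta)K$ edges out of $U$.

Otherwise put $u_i=|U\cap V_i|/N$ and $\bar u=|U|/(3N)$. Then
$$\mu\big(U\times(V\setminus U)\big)\ge cKN\sum_iu_i(1-u_{i+1})\ge3cKN\,\bar u(1-\bar u),$$
and the error in (T3) is at most $\theta K|U|$.

In both cases at most $\theta K|U|$ of the edges leaving $U$ also leave $W$. This proves (3).

From now on assume also that

> (E2) the wedge of $V_2$ containing $p_0$ is in $W$.

**Step 3: some candidate contains $r^*(w)$ for all but $C\theta N$ wedges $w\in W$.**

Every $w\in W$ has an incoming edge, which is an honest witness in $w$. So $r^*(w)$ occurs as a roster. Assign one common unit vector to these rosters, and zero to all others. By Step 1, (E2) and the definition of $W$, this satisfies (S1)–(S4).

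Now take any solution. Write $\xi_w=\xi_{r^*(w)}$ for $w\in W$, and $\xi_w=0$ for other wedges. Put
$$g_w=\|\xi_w\|^2,\qquad \Sigma=\sum_wg_w\ge1,\qquad \bar g=\Sigma/(3N).$$
For an edge $e=(w,w')$ inside $W$, let $d_e=g_w-\langle\xi_w,\xi_{w'}\rangle$. By (S3), $d_e\ge(g_w-g_{w'})_+$. By (S3) and (S4), $\sum_ed_e\le\theta K\Sigma$.

Apply (3) to $U_t=\{w:g_w>t\}$ and integrate over $t>0$. The left side integrates to $\sum_e(g_w-g_{w'})_+\le\theta K\Sigma$, and $\int|U_t|\,dt=\Sigma$. Hence
$$\frac{3\theta\Sigma}{c_2}\ \ge\ \int|U_t|\Big(1-\frac{|U_t|}{3N}\Big)dt=\frac1{6N}\sum_{w,w'\in V}|g_w-g_{w'}|\ \ge\ \frac12\sum_{w\in V}|g_w-\bar g|.\tag{4}$$
Total degrees in $W$ are at most $2C_1K$, so
$$\sum_e\|\xi_w-\xi_{w'}\|^2=\sum_e(2d_e+g_{w'}-g_w)\le C\theta K\Sigma .$$

We use Cheeger's inequality [16] in the following form. Suppose a multigraph has maximum degree $d$, and at least $h|U|$ edges leave each set $U$ containing at most half the vertices. Then any vectors $\xi_w$ with mean $\bar\xi$ satisfy
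$$\sum_e\|\xi_w-\xi_{w'}\|^2\ge\frac{h^2}{2d}\sum_w\|\xi_w-\bar\xi\|^2 .$$
By (3), this applies to the undirected graph on $W$ with $h=c_2K/4$. Thus $\sum_{w\in W}\|\xi_w-\bar\xi\|^2\le C\theta\Sigma$.

By this bound and (4), all but $C\theta N$ core wedges satisfy both $g_w\ge\bar g/2$ and $\|\xi_w-\bar\xi\|^2\le\bar g/32$. Any two such wedges have $\|\xi_w-\xi_{w'}\|^2\le\bar g/8\le g_w/4$. So the candidate centered at one of them contains them all.

**Step 4: that candidate passes the poll.**

Let $D_t=\{w\in W:r^*(w)\notin\mathcal R_t\}$. Then $|D_0|\le C\theta N\le\rho(\tau)N$. Each wedge of $D_{t+1}$ sends more than $2\tau K-\theta K\ge\tau K$ edges into $D_t$. By (T4), $|D_{t+1}|\le|D_t|/2$. So $D_{3N+2}$ is empty, and the candidate passes by (E2).

**Step 5: every passing candidate is nearly correct.**

For a passing candidate, let $Y_t=\{w\in W\cap V_{1-t}:r^*(w)\in\mathcal R_t\}$. The set $Y_{3N+2}$ contains the root's wedge. Each wedge of $Y_{t+1}$ sends at most $3\tau K$ edges outside $Y_t$, and therefore more than $\tau K$ edges into $Y_t$.

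If $|Y_1|\le\rho(\tau)N$, then (T4) would halve these sets at every step, leaving $Y_{3N+2}$ empty. Hence $|Y_1|>\rho(\tau)N$. By (T3),
$$3\tau K|Y_1|\ \ge\ e(Y_1,V_1\setminus Y_0)\ \ge\ \frac{cK}{N}\,|Y_1|\,|V_1\setminus Y_0|-3\sqrt KN .$$
Thus $|V_1\setminus Y_0|\le C\tau N$.

On the wedges of $Y_0$, the candidate lists exactly the honest nodes of $Z_1$. The other wedges add at most $C_1K$ identities each to $S$, and by (T3) they hold at most $C\tau n$ nodes in total.

A point of the triangle outside $Z_1$ has some $\lambda_j<2/L$, so it is within $3/L$ of a side. By (T1), $O_\kappa(n/L)$ nodes are of this kind. Summing over the triangles,
$$|S\,\triangle\,(H\cap Q)|\le k\big(C\tau+O_\kappa(1/L)\big)n\le\epsilon n .$$

**Step 6: the assumptions are likely to hold.**

Each anchor equals any given node with probability at most $2/n$.

If three anchors span area less than $\sigma$, then either the second is within $\sqrt\sigma$ of the first, or the third is within $2\sqrt\sigma$ of the line through the first two. By (T1), this has probability $O_\kappa(\sqrt\sigma)$.

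A device at distance $r$ from $p_i$ spoils at most $C\min(n,1+1/r)$ wedges of $V_i$. Indeed, if $r\ge4\Lambda/N$, its $2\Lambda/N$-disc subtends an angle of at most $C/(Nr)$, and otherwise $N\le4\Lambda/r$. By (T1), the expected number of spoiled wedges is at most $Cm$. So (E1) fails with probability at most $C\alpha K/\eta$.

Given the three corners, the core is determined and the root is still uniform on $H$. Under (E1), the wedges outside the core hold at most $C\eta n$ nodes, by (T3). So the root lies in one of them with probability at most $C\eta$.

A union bound over the at most $k^4$ ordered choices of corners and root completes the proof. ∎

*Running time.* With $n_0$ registered identities, it suffices to satisfy each constraint up to an additive $n_0^{-4}$, which takes polynomial time, and to discard candidates with two rosters of one wedge. Since $\Sigma\ge1-o(1)$ and $\bar g\ge1/(4N)$, these errors only change the constants in Step 3.

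### 3.5 Certification and payments

In the next two lemmas, assume that the placement is typical and that $|S\,\triangle\,(H\cap Q)|\le\beta n/4$.

**Lemma 3.6 (The cost of a location).** *Every identity that claims a point of $Q^\gamma$ and relays promptly from there is certified. Every certified identity $z$ of the operator satisfies*
$$\sum_{a\in A}\frac1{|a-z|}\ \ge\ c_*n .\tag{5}$$

*Proof.* At most $(\alpha+\beta/4)n\le\beta n/2$ nodes of $Q$ are taken over or missing from $S$. The first claim therefore follows from (T2).

If $z$ is certified, at least $\beta n/4$ of the endorsing sector pairs have both $u$ and $v$ honest. Fix one, and call its bisecting line its *axis*. Projecting onto the axis gives
$$|u-v|\ge(|u-z|+|z-v|)\cos\frac{\pi}{2n},$$
so $\Delta(u,z,v)\le2/n^2$. By (1), some device $a$ has $\Delta(u,a,v)\le2/n^2$. By Lemma 3.3(b), it is within $3/n$ of $[u,v]$. It is therefore within $4/n$ of the axis and within 1 of $z$.

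A device at distance $r\in(0,1]$ from $z$ is within $4/n$ of an axis only if the angle between them is at most $2\pi/(nr)$. The axes are $\pi/n$ apart, so the device serves at most $4/r+1\le5/r$ pairs. Hence $\sum_a5/|a-z|\ge\beta n/4$. ∎

Inequality (5) allows several devices to fake a location together. The next lemma shows that doing so wastes more devices than it gains.

**Lemma 3.7 (Counting).** *Let $J$ be a set of certified identities of the operator, pairwise more than $\delta$ apart. Suppose that exactly $b$ of them have a device within $\delta/3$. Then $b\le m$ and $|J|\le b+(m-b)/9$.*

*Proof.* Suppose that $j$ points are at least $\delta/3$ from each other and from a point $x$. Comparing areas of disjoint discs of radius $\delta/6$ shows that the $i$-th nearest is at distance at least $\delta\sqrt i/9$ from $x$. So their reciprocal distances to $x$ sum to at most
$$\frac{18\sqrt j}{\delta}=\frac{c_*n}{4}\sqrt{\frac j{\alpha n}} .\tag{6}$$

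Choose one device within $\delta/3$ of each of the $b$ identities. The chosen devices are more than $\delta/3$ apart, so $b\le m$. Call the other $m-b$ devices *spare*, and the other $j=|J|-b$ identities *fake*. Every fake identity is more than $\delta/3$ from every device.

By (6), the chosen devices contribute at most $c_*n/4$ to the sum (5) at a fake identity. So the spare devices contribute at least $3c_*n/4$. Sum this over the fake identities, and apply (6) at each spare device:
$$j\cdot\frac{3c_*n}4\ \le\ (m-b)\,\frac{c_*n}4\sqrt{\frac j{\alpha n}} .$$
Thus $j\le(m-b)^2/(9\alpha n)\le(m-b)/9$. ∎

*Proof of Theorem 3.2.* By Lemma 3.4 and Proposition 3.5, the assumptions of this subsection hold with probability at least $1-\epsilon/2-O(n^{-2})$. Lemma 3.6 gives (b) and the first half of (a). Lemma 3.7, applied to the operator's paid identities, gives (c).

The expected number of nodes with another node within $3\delta$ is at most $9\pi\kappa\delta^2n^2=O(\alpha n)$. By Markov's inequality it is at most $\epsilon n/2$, except with probability $\epsilon/4$.

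Any other honest node of $Q^\gamma$ goes unpaid only if a certified identity of the operator is within $\delta$ of it. Choose one such identity per node. The chosen identities are more than $\delta$ apart, so by Lemma 3.7 there are at most $m\le\epsilon n/2$ of them. This completes (a). ∎

## 4 Extensions

### 4.1 Removing unconditional honesty

With a larger sample, the anchors need not be trusted and the failure probability becomes negligible. Call a node *eligible* if it lies in $\Omega^\gamma$ and has no other node within $\delta$.

**Corollary 4.1.** *Suppose that $O(\log n)$ anchors are drawn uniformly from all $n$ nodes, whether or not the operator has taken them over. For some $\alpha>0$ there is a polynomial-time mechanism with the following properties on every typical placement.*

*(a) An operator with $m\le\alpha n$ devices has expected payment at most $m+O(1/n)$.*

*(b) If everyone follows the protocol, each eligible node is paid with probability $1-O(n^{-2})$.*

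*Hence no coalition of at most $\alpha n$ eligible nodes, formed before the sample is drawn, gains more than $O(1/n)$ by any combination of delays, false reports and new identities.*

*Proof.* Take $\epsilon\le\min(\beta/20,1/50)$, and split the anchors into $g$ groups of a large constant size $k$. By (T1), with probability at least $0.99$ a group has an anchor near each corner of $\Omega$, so that its hull misses at most $\epsilon n$ nodes. With probability at least $1-k\alpha$, all its anchors are honest.

By Proposition 3.5, each group therefore *succeeds* with probability at least $0.97$, meaning that its committee differs from $H$ in at most $\beta n/10$ identities whatever the operator does. These events are independent. For a suitable $g=O(\log n)$, at least $0.9g$ groups succeed with probability at least $1-n^{-2}$.

Let $S$ consist of the identities in more than half of the committees, treating an aborted run as an empty committee. Each member of $S\,\triangle\,H$ is misclassified by at least $0.4g$ successful groups, so $|S\,\triangle\,H|\le\beta n/4$.

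Now run steps 3 and 4 of $M$ with $Q=\Omega$, and apply Lemmas 3.6 and 3.7. Total payments never exceed $O(\delta^{-2})=O(n)$, so the failure event contributes $O(1/n)$ in expectation. ∎

### 4.2 Repeated rounds, noise, and limitations

Lemmas 3.6 and 3.7 hold for every arrangement of the operator's devices. Once the committee exists, steps 3 and 4 can be repeated while the operator moves its hardware freely, even next to the anchors.

Timing errors up to $n^{-2}$ are absorbed by adding $n^{-2}$ to the two timing thresholds, which changes only constants. This precision is far beyond present Internet measurements, and our $\alpha$ is very small. The results therefore describe what is possible in principle.

We treat only the plane and randomly placed nodes. With two anchors the hull has no interior. Whether three anchors suffice remains open.

## 5 Application: location-dependent rewards

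Networks often value some places more than others. Let $\nu:\mathbb R^2\to[1/9,1]$ be an $\ell$-Lipschitz price map, and let step 4 of $M$ pay $\nu(z)$ instead of 1.

**Proposition 5.1.** *On the event of Theorem 3.2, the operator is paid at most $\sum_{a\in A}\nu(a)+\ell m\delta/3$.*

*Proof.* In the notation of Lemma 3.7, an identity with chosen device $a$ earns at most $\nu(a)+\ell\delta/3$. The fake identities together earn at most $(m-b)/9$, which is at most the total price of the spare devices' positions. ∎

So the operator receives at most the value of the places where its hardware really stands, up to $O(n^{-1/2})$ per device.

## A Deferred Proofs

### A.1 Proof of Lemma 3.3

(a) The projection of $z$ onto the line $uv$ lies in the segment, at distance at least $\ell/2$ from both ends. Since $\sqrt{x^2+h^2}\le x+h^2/(2x)$, each leg of the path exceeds its projection by at most $h^2/\ell$.

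(b) The point $a$ lies in an ellipse with foci $u,v$. Its semi-minor axis is at most $\frac12\sqrt{4h^2+h^4}\le1.2h$, and it extends at most $h^2/2\le h/2$ beyond the foci. ∎

### A.2 Proof of Lemma 3.4

**(T1).** The cell counts follow from Chernoff bounds, and they imply the bound for strips. The probability that some disc of radius $n^{-0.6}$ holds 16 nodes is $O(n^{16}(n^{-1.2})^{15})=O(n^{-2})$.

Outside these events, split the sum by distance from $a$:

- Nodes within $n^{-0.6}$ contribute at most $15n$.
- The $O(n^{1/3})$ other nodes within $n^{-1/3}$ contribute $O(n^{1/3+0.6})=o(n)$.
- A dyadic annulus of radius $r\in[n^{-1/3},1]$ holds $O(nr^2)$ nodes and contributes $O(nr)$. These terms sum to $O(n)$.
- Nodes farther than 1 contribute at most $n$.

**(T2).** Take a $\gamma/(2n)$-net of $\Omega^\gamma$ with $O(n^2)$ points. At a net point, shrink each sector by removing the points within $\gamma/(2n)$ of its boundary. The remainder has area at least $\gamma^2/(4n)$. It lies in the corresponding sector of every $z$ within $\gamma/(2n)$ of the net point.

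Use half of the nodes for each sector of a pair. This shows that both shrunken sectors are occupied with probability at least $2\beta$, for some $\beta(\kappa,\gamma)>0$. Moving one node changes the number of occupied pairs by at most one. By McDiarmid's inequality, fewer than $\beta n$ pairs are occupied with probability at most $e^{-2\beta^2n}$. Take a union bound over the net.

For (T3) and (T4), fix three nodes and condition on their positions. It suffices to bound the failure probability by $O(n^{-5})$.

**(T3).** Let $\mu$ be the expected edge count. The intersection of a wedge of $V_i$ with a wedge of $V_{i+1}$ has area between $c/N^2$ and $C/N^2$, which gives the bounds on $\mu$. A wedge meets $\Omega$ in area at most $C/N$.

Each count in (T3) is a sum of $n-3$ independent indicators. By Hoeffding's inequality, it deviates from its mean by more than $3\sqrt KN$ with probability at most $2e^{-18N}$. There are at most $2^{6N}+2^{3N}$ such counts.

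**(T4).** If the property fails for $D$, then $D$ is nonempty. Add to it $\lfloor|D|/2\rfloor+1$ offending vertices. The union $U$ has size $s\le3\rho(\vartheta)N$, and $e(U,U)>\vartheta Ks/3$.

For a fixed $U$ of size $s$, the count $e(U,U)$ is binomial with mean at most $CKs^2/N$. So this event has probability at most
$$\Big(\frac{3eCs}{\vartheta N}\Big)^{\vartheta Ks/3}\le\Big(\frac sN\Big)^{\vartheta Ks/6},$$
provided that $\rho(\vartheta)\le1/27$ is small enough in terms of $\vartheta$ and $C$.

There are at most $(3eN/s)^s$ sets of size $s$. Once $\vartheta K\ge48$, the total probability is at most $\sum_{1\le s\le N/9}(s/N)^{6s}=O(N^{-6})$. ∎
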